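# Vertex entropy and the fastest convergence of interval probabilistic reliability estimates

Claude

*Autonomous unpublished manuscript*

The lower and upper probabilities that a black box system is in a desirable state can be estimated by adding up the masses of the input boxes in which some run has revealed a failure or a success. We ask how many runs these estimates need, for the worst model, if every run is placed in the best possible way. For $n$ independent inputs, each given by finitely many intervals with masses bounded away from zero, the answer involves the largest Shannon entropy $V$ of a *vertex* of the credal set. We prove that $V$ is additive over the inputs. The worst-case area under the error curve, plotted against the logarithm of the number of runs, is $V+o(n)$. If each input is a discrete p-box, or has intervals closed under overlapping unions, then the worst-case number of runs for any fixed error is $\exp(V+o(n))$. For arbitrary intervals and zero error, we determine the worst-case number up to a factor $O(\sqrt n)$.

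*Keywords:* Interval probability; Reliability analysis; Dempster-Shafer evidence theory; Random intervals; Entropy; DNF sparsification

## 1. Introduction

Consider a technical system whose state $y=f(x)$ is computed from $n$ parameters by an expensive simulation code. Each parameter is known through a list of intervals and their probabilities. The probability that $y$ lies in a desirable box $B_0$ is then only known to belong to an interval $[\underline P,\overline P]$.

Joslyn and Helton [9] proposed to estimate these bounds from $M$ runs of the code. A box of inputs is removed from the lower estimate once a run inside it fails. It is added to the upper estimate once a run inside it succeeds. Joslyn and Kreinovich [10] proved that, for a continuous model and a dense sequence of runs, the lower estimate becomes exact after some number $M_0$ of runs. They proved a related result for the upper estimate, with a slightly enlarged $B_0$. They also pointed out that a reactor model with a hundred inputs already has about $10^{30}$ boxes.

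How small can $M_0$ be, and how much do we save by accepting an error? Slow convergence has two possible causes. The informative runs may be hard to find, or there may be no short list of informative runs at all. In this paper, we isolate the second cause. The runs may be chosen with full knowledge of $f$, and we ask how many are still needed. Lower bounds in this setting apply to every sampling or optimization scheme that feeds these estimates. Upper bounds say that a short certificate exists for every model.

One run can settle many overlapping boxes, so counting boxes does not give the answer. Neither does the usual upper entropy, which is a maximum over all consistent distributions. The relevant quantity is the maximum $V$ of the entropy over the *extreme* consistent distributions. For independent inputs with masses bounded away from zero, we prove the following.

- $V$ is the sum of its values for the separate inputs, each computable in cubic time.
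- The worst-case area under the error curve, on a logarithmic scale of runs, is $V+o(n)$.
- For p-box and union-closed inputs, the worst-case number of runs for a fixed error is $\exp(V+o(n))$. For identical p-box inputs, we also find the exponent for exponentially small errors.
- For all inputs, the same threshold holds for the upper estimate if each input has a bounded effect on the outputs and $B_0$ is enlarged by $4\sqrt{n\log n}$ times that bound.
- For all inputs, the best possible $M_0$ for the worst model is given, up to a factor $O(\sqrt n)$, by a product of one-dimensional interval invariants.

We do not know whether the fixed-error threshold is $\exp(V+o(n))$ for all inputs without enlarging $B_0$.

## 2. Best-placed runs and vertex entropy

### 2.1 Input information

The structure $\mathcal S^{(i)}$ of the $i$th input consists of $N^{(i)}$ distinct closed bounded intervals $A^{(i)}_j$, with masses $p^{(i)}_j$ adding up to 1. Draw one interval $\mathbf A_i$ for each input, independently, and let $\mathbf A:=\mathbf A_1\times\dots\times\mathbf A_n$. This random box is the overall structure $\mathcal S$. The plausibility of a set $T\subseteq\mathbb R^n$ is
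$$\mathrm{Pl}(T):=\Pr(\mathbf A\cap T\ne\emptyset).$$

Throughout, $n\ge3$, and all masses are at least a fixed $p_0\in(0,1/2]$. Logarithms are natural. We write
$$c:=\log(1/p_0),\qquad k:=2/p_0,\qquad \rho_n:=\sqrt n\,(\log n)^{3/2}.$$
The letter $C$ denotes constants that depend only on $p_0$.

### 2.2 Errors and costs

A *model* is a continuous function $f:\mathbb R^n\to\mathbb R^m$ together with a closed box $B_0\subseteq \mathbb R^m$. For runs $T=\{x_1,\dots,x_M\}$, the bounds and estimates of [10] are
$$1-\underline P=\mathrm{Pl}(F),\quad 1-\underline P_M=\mathrm{Pl}(F\cap T)\qquad\text{for }F=\{x:f(x)\notin B_0\},$$
$$\overline P=\mathrm{Pl}(F),\quad \overline P_M=\mathrm{Pl}(F\cap T)\qquad\text{for }F=\{x:f(x)\in B_0\}.$$
In both cases, the error is
$$e_M:=\mathrm{Pl}(F)-\mathrm{Pl}(F\cap T).$$

Let $M(F,\varepsilon)$ be the least number of runs that can achieve $e_M\le\varepsilon$. For the lower estimate, $M(F,0)$ is the smallest $M_0$ that any dense sequence can give in [10, Theorem 2].

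To measure the whole course of convergence, we also use the area under the error curve plotted against $\log M$:
$$L(F):=\min_{x_1,x_2,\dots}\ \sum_{M\ge1}e_M\log\frac{M+1}{M}.$$

Let $M^*(\varepsilon)$ and $L^*$ be the maxima of these costs over all models. Every result below holds whichever of the two estimates is used to define them.

### 2.3 Vertex entropy

Call two numbers equivalent if they lie in the same intervals of $\mathcal S^{(i)}$. From each class that lies in at least one interval, choose a representative. These form a set $Z^{(i)}$ with $|Z^{(i)}|\le2N^{(i)}-1<k$. Let $Z:=Z^{(1)}\times\dots\times Z^{(n)}$.

A *ranking* is an arbitrary linear order on $Z$. It defines the distribution
$$\pi(z):=\Pr(z\text{ is the first point of }Z\text{ that lies in }\mathbf A).$$
These distributions are exactly the vertices of the credal set, i.e. of the polytope of distributions on $Z$ consistent with $\mathcal S$ [5,16]. With $H$ denoting Shannon entropy, we define the *vertex entropy*
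$$V=V(\mathcal S):=\max_{\text{rankings}}H(\pi).$$
The same definition applies to each $\mathcal S^{(i)}$.

A ranking of $Z$ can entangle the inputs arbitrarily, so $\pi$ need not be a product distribution. Nevertheless, such rankings gain no entropy.

THEOREM 1. $\displaystyle V(\mathcal S)=\sum_{i=1}^nV(\mathcal S^{(i)})$.

### 2.4 Comments

- All proofs are collected in the Appendix.
- The maximum of $H$ over the whole credal set is the aggregate uncertainty of Harmanec and Klir [8]; see [18] for recent algorithms. It can be strictly larger than $V$ (Section 5).
- The proof of Theorem 1 combines the standard tensorization inequality for entropy [3] with one observation: fixing all inputs but one turns a ranking into a ranking.
- The convergence results of [10], and those of Troffaes [17] for related Monte-Carlo estimators, concern consistency. They do not determine how the number of runs grows with $n$.

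## 3. Basic results

### 3.1 Upper bound

The vertex entropy bounds the cost of every model, however irregular.

THEOREM 2. For every set $F\subseteq\mathbb R^n$, we have $L(F)\le V$. Also, $M(F,\varepsilon)\le e^{V/\varepsilon}$ for every $\varepsilon>0$.

### 3.2 Lower bound

Call a model *additive* if it has one output, of the form $\sum_i f_i(x^{(i)})$. Even for such a model, the estimate may hardly move until about $e^V$ runs have been made.

THEOREM 3. For either estimate, there exists an additive model with $\mathrm{Pl}(F)\ge1-n^{-2}$ such that $\mathrm{Pl}(F\cap T)\le3n^{-2}$ for every set $T$ of at most $\exp(V-C\rho_n)$ runs.

COROLLARY 4. $V-C\rho_n\le L^*\le V$.

### 3.3 Comments

- The closest earlier work is on sparsification of formulas in disjunctive normal form (DNF). Each point $z\in F$ gives a conjunction of the conditions $z^{(i)}\in\mathbf A_i$. Then $\mathrm{Pl}(F)$ is the probability of their disjunction, and choosing runs means keeping some of its terms.
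- For uniform random bits, Lovett, Wu and Zhang [13], improving on [6,14], showed that $(2+w^{-1}\log(1/\varepsilon))^{O(w)}$ terms of a width-$w$ formula suffice. This is optimal up to the unspecified constant in the exponent. Our parameter is the number of inputs rather than the width, and we determine the constant in terms of the given intervals and masses. The device of keeping the terms that most often come first is taken from [13,14].
- If each input has two nested intervals of mass $1/2$, then $V=n\log2$, and our problem is one-sided DNF approximation of monotone Boolean functions. In this case, Blais, Håstad, Servedio and Tan [2] proved the bound $2^{n-\Omega_\varepsilon(\sqrt n)}$, which is finer than our upper bounds in the second-order term. The models in Theorem 3 generalize the majority function.

## 4. Advanced results

### 4.1 Fixed error

Corollary 4 describes an average. To remove the factor $1/\varepsilon$ from the exponent in Theorem 2, we need to control the tails of $\pi$. We do so for two classes of inputs.

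- A structure is a *p-box* if its intervals can be numbered so that both the left and the right endpoints are non-decreasing.
- A structure is *union-closed* if the union of any two of its intervals that intersect is again one of its intervals. Examples are nested intervals, disjoint intervals, and any assignment of positive masses to all the intervals with endpoints on a given grid.

For $0<\beta\le1$, define
$$R_\beta(\mathcal S):=\max_{\text{rankings}}\sum_z\pi(z)^\beta,\qquad \theta_0:=\frac{\log(1+p_0/2)}{c}.$$

THEOREM 5. Suppose that each input is either a p-box or union-closed. If $1-\theta_0\le\beta\le1$, then
$$R_\beta(\mathcal S)=\prod_{i=1}^nR_\beta(\mathcal S^{(i)}).$$
If all inputs are p-boxes, this holds for all $0<\beta\le1$.

COROLLARY 6. Suppose that each input is either a p-box or union-closed, and that $0<\log(1/\varepsilon)\le n(c\theta_0)^2/8$. Then, for every $F$,
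$$M(F,\varepsilon)\le\Big\lceil\exp\Big(V+c\sqrt{\tfrac n2\log\tfrac1\varepsilon}\Big)\Big\rceil .$$
Consequently, for each fixed $\varepsilon\in(0,1)$ and all sufficiently large $n$,
$$|\log M^*(\varepsilon)-V|\le C\rho_n .$$

For these inputs, then, an error of 99% and an error of 1% have the same cost to first order in the exponent.

### 4.2 Enlarged desirable box

As in [10, Section 4.2], let $B_\alpha$ be $B_0$ enlarged by $\alpha$ in each output. Let $\overline P_\alpha$ and $\overline P_{\alpha,M}$ be the corresponding upper probability and its estimate. A model has *unit influences* if changing one input, within the union of its intervals, changes each output by at most 1. For such models, a sufficient tolerance makes $e^V$ the threshold for all input structures.

THEOREM 7. Let $\alpha=4\sqrt{n\log n}$. For every model with unit influences, there exist $M\le\exp(V+C\rho_n)$ runs for which
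$$\overline P-1/n\le\overline P_{\alpha,M}\le\overline P_\alpha .$$
Conversely, some additive model with unit influences has $\overline P\ge1-n^{-2}$, while $\overline P_{\alpha,M}\le3n^{-2}$ for every choice of $M\le\exp(V-C\rho_n)$ runs.

### 4.3 Small and zero errors

For exponentially small errors, the exponent is given by the Rényi entropies of the vertices.

THEOREM 8. Let all inputs have the same p-box structure $\mathcal S^{(1)}$. Then, for every $\delta>0$,
$$\lim_{n\to\infty}\frac1n\log M^*(e^{-\delta n})=\inf_{0<\beta<1}\frac{\log R_\beta(\mathcal S^{(1)})+\beta\delta}{1-\beta}.$$

For zero error, the intervals can again be arbitrary. Let $\gamma_i$ be the largest length of a sequence of intervals of $\mathcal S^{(i)}$ in which no interval is covered by the union of the preceding ones. Let $\Gamma:=\prod_i\gamma_i$.

THEOREM 9. $\displaystyle \frac{\Gamma}{2k\sqrt n}\le M^*(0)\le\Gamma$. The lower bound holds already for an additive model.

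### 4.4 Comments

- Theorem 9 rests on Győri's theorem [7]; see also [12]. It concerns a family of intervals of a finite linearly ordered set. The largest length of a sequence as above equals the least number of intervals needed to express every member of the family as a union of some of them.
- Both bounds in Theorem 9 have the right order. Disjoint intervals give $M^*(0)=\Gamma$. Two nested intervals per input give $M^*(0)=\binom n{\lfloor n/2\rfloor}$, by Sperner's theorem.
- The p-box case of Theorem 5 uses a weighted form of Mirsky's layering argument [15]. The passage from Rényi sums to tails and exponents is standard in guessing and source coding [1,4].
- For arbitrary intervals, fixed $\varepsilon\in(0,1)$ and large $n$, we have proved only that $V-C\rho_n\le\log M^*(\varepsilon)\le\min(V/\varepsilon,\log\Gamma)$.

## 5. Calculating the exponents for large numbers of inputs

By the results above, the exponents can be computed one input at a time. Fix an input, and list $Z^{(i)}$ as $z_1<\dots<z_q$. Let $p(u,s,v)$ be the total mass of the intervals that contain $z_s$ and contain no $z_l$ with $l\notin[u,v]$. For a function $\eta$ with $\eta(0)=0$, put $D(u,u-1):=0$ and
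$$D(u,v):=\max_{u\le s\le v}\big\{\eta(p(u,s,v))+D(u,s-1)+D(s+1,v)\big\}.$$
This recursion has the same form as the one for optimum binary search trees [11].

PROPOSITION 10. The value $D(1,q)$ can be computed in $O(q^3)$ operations. It equals $V(\mathcal S^{(i)})$ for $\eta(t)=-t\log t$, equals $R_\beta(\mathcal S^{(i)})$ for $\eta(t)=t^\beta$, and equals $\gamma_i$ when $\eta(t)=1$ for all $t>0$.

Here are two examples, with identical inputs and equal masses.

| Intervals of each input | Boxes | $\Gamma$ | $e^V$ |
|---|---|---|---|
| $[0,2],[0,3],[1,3]$ | $3^n$ | $2^n$ | $(3\cdot2^{-2/3})^n\approx1.89^n$ |
| all six with distinct endpoints in $\{0,1,2,3\}$ | $6^n$ | $3^n$ | $(2^{2/3}\,3^{1/2})^n\approx2.75^n$ |

The optimal vertices have probabilities $(2/3,1/3)$ and $(1/2,1/3,1/6)$, respectively. Corollary 6 applies to both examples. In the first, the uniform distribution on the three points of $Z^{(i)}$ is consistent, so upper entropy would predict $3^n$ runs.

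The savings come from shared endpoints. If the left endpoints of $\mathcal S^{(i)}$ are all distinct, rank their representatives from left to right. Every interval then has its own first point, so $\gamma_i=N^{(i)}$ and $V(\mathcal S^{(i)})$ is the entropy of the masses. If this holds for all inputs, then for the worst model even best-placed runs improve on one run per typical box only by a subexponential factor.

## Appendix

We use two standard concentration results [3].

- **(H)** Let $Y_1,\dots,Y_n$ be independent, each with values in an interval of length $b$. Then $\log \mathrm E\,e^{\theta Y_i}\le\theta\,\mathrm EY_i+\theta^2b^2/8$. Each tail of $\sum_iY_i$ at distance $s$ from the mean has probability at most $e^{-2s^2/(nb^2)}$.
- **(B)** Let an event in a product of $n$ finite probability spaces have probability at least $1/n$. Then its Hamming neighborhood of radius $\sqrt{2n\log n}$ has probability at least $1-1/n$.

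**Reduction to $Z$.** Points outside all boxes play no role. Every other point lies in the same boxes as its representative in $Z$. So, for upper bounds, we replace $F$ by the set of representatives of its points and assume $F\subseteq Z$. A run at a representative stands for a run at any point of the original set that it represents.

**Threshold models.** Choose a ranking of each $Z^{(i)}$, with distribution $\pi_i$. Let $g_i(z)$ be the number of points ranked after $z$, and put $g(x):=\sum_ig_i(x^{(i)})$. Let $X_i$ be the first point of $\mathbf A_i$. Then $X:=(X_1,\dots,X_n)$ has distribution $\pi=\prod_i\pi_i$. With $d_H$ denoting Hamming distance,
$$g(z)\le g(X)-d_H(z,X)\qquad\text{for all }z\in Z\cap\mathbf A.\tag{1}$$

Extend $g_i$ continuously to $\mathbb R$ by a narrow tent of height $g_i(z)$ at each $z\in Z^{(i)}$, and by zero elsewhere. Make the supports disjoint, and so small that the support around $z$ meets only intervals containing $z$. Then, for each $x$ that lies in some box, there is a $z\in Z$ with $g(z)\ge g(x)$ that lies in every box containing $x$. To obtain it, replace each coordinate by the center of its tent if it has one, and by its representative otherwise.

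The function $f:=g/k$ is additive and has unit influences. For a non-integer $t$ and a large $b$, take $B_0=[t/k,b]$ for the upper estimate and $B_0=[-b,t/k]$ for the lower one. In both cases, $F\cap Z=\{z\in Z:g(z)>t\}$. By the preceding paragraph, $\mathrm{Pl}(F)=\mathrm{Pl}(F\cap Z)$, and we may assume that all runs lie in $Z$.

Finally, let $t=\ell-1/2$ with $\ell$ an integer. By (1), a box with $g(X)=\ell$ contains exactly one point of $F\cap Z$, namely $X$. Hence
$$e_M\ge\sum_{z\in Z\setminus T:\ g(z)=\ell}\pi(z).\tag{2}$$

THEOREM 1. Choose optimal rankings of the $Z^{(i)}$, and rank $Z$ by decreasing $g$, breaking ties arbitrarily. By (1), the first point of $\mathbf A$ is $(X_1,\dots,X_n)$. Thus $V(\mathcal S)\ge\sum_iV(\mathcal S^{(i)})$.

Conversely, take any ranking of $Z$, and let $X$ be the first point of $\mathbf A$. Write $\mathbf A_{-i}$ for all factors except the $i$th. Since $X$ is a function of independent factors,
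$$H(X)=\sum_iI(X;\mathbf A_i\mid\mathbf A_{<i})\le\sum_iI(X,\mathbf A_{>i};\mathbf A_i\mid\mathbf A_{<i})=\sum_iH(X\mid\mathbf A_{-i}).$$

Fix $\mathbf A_{-i}$. For $u\in Z^{(i)}$, let $b(u)$ be the first point of $Z$ whose $i$th coordinate is $u$ and whose other coordinates lie in the fixed intervals. Rank the elements $u$ in the order of the points $b(u)$. Then $X=b(U)$, where $U$ is the first element of $\mathbf A_i$ in this ranking. Therefore $H(X\mid\mathbf A_{-i})\le V(\mathcal S^{(i)})$.

THEOREM 2. Take a ranking in which $F$ precedes $Z\setminus F$, and let $X$ be the first point of $\mathbf A$. The box meets $F$ if and only if $X\in F$.

Run the points of $F$ in order of decreasing $\pi$. When $X\in F$, let $K$ be its position in this list; otherwise put $K:=1$. Then $K\le1/\pi(X)$ and $e_M\le\Pr(K>M)$. Hence
$$\sum_{M\ge1}e_M\log\frac{M+1}M\le\mathrm E\log K\le H(\pi)\le V.$$
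Since $e_M$ is non-increasing, it follows that
$$e_M\log(M+1)\le V.\tag{3}$$
Taking $M=\lfloor e^{V/\varepsilon}\rfloor$ gives the second claim.

THEOREM 3. Use the threshold model built from optimal rankings, so that $H(\pi)=V$. Put $\tau:=\sqrt{n\log n}$ and $\mu:=\mathrm E\,g(X)$. Choose a non-integer $t\in[\mu-k\tau-1,\mu-k\tau]$. By (H),
$$\mathrm{Pl}(F)=\Pr(g(X)>t)\ge1-n^{-2}.$$

Call $X$ *typical* if $g(X)<\mu+k\tau$ and $\pi(X)\le e^{-V+c\tau}$. Every positive value of $\pi_i$ is at least $p_0$, so $-\log\pi_i(X_i)\in[0,c]$. By (H), $X$ is atypical with probability at most $2n^{-2}$.

For later use, consider any run $z\in Z$ satisfying the weaker condition $g(z)\ge t-4k\tau$. If $z\in\mathbf A$ and $X$ is typical, then (1) gives $d_H(z,X)\le7k\tau$. At most $(nk)^{7k\tau}$ points of $Z$ are this close to $z$. So any $M$ such runs have plausibility at most
$$2n^{-2}+M\exp\big(-V+c\tau+7k\tau\log(nk)\big).\tag{4}$$
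For a suitable $C$, this is at most $3n^{-2}$ whenever $M\le\exp(V-C\rho_n)$.

COROLLARY 4. The upper bound is Theorem 2. For the model of Theorem 3, we have $e_M\ge1-4n^{-2}$ for all $M\le\exp(V-C\rho_n)$. Thus $L(F)\ge(1-4n^{-2})(V-C\rho_n)$. Since $V\le n\log k$, the claim follows after increasing $C$.

THEOREM 5. The inequality $\ge$ follows by ranking $Z$ by $g$, as in Theorem 1.

For the converse, identify each interval with its intersection with $Z^{(i)}$. For $z\in Z^{(i)}$ and $U\subseteq Z^{(i)}$, let
$$a(z,U):=\{G\subseteq Z^{(i)}:z\in G,\ G\cap U=\emptyset\}.$$
For such a family $a$, let $p(a)$ be the total mass of the intervals in it. A *cover* is an assignment of weights $w(G)\ge0$ to the non-empty subsets of $Z^{(i)}$ such that
$$w(a):=\sum_{G\in a}w(G)\ge p(a)^\beta\qquad\text{for all }a=a(z,U).$$
We need to show three things.

**1. If each input has a cover $w_i$ of total weight $W_i$, then $R_\beta(\mathcal S)\le\prod_iW_i$.**

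For one input, let $\varphi=\sum_a\lambda_a1_a$ with $\lambda_a\ge0$. The reverse Minkowski inequality for $0<\beta\le1$ gives
$$\Big(\sum_Gw(G)\varphi(G)^\beta\Big)^{1/\beta}\ge\sum_a\lambda_aw(a)^{1/\beta}\ge\sum_a\lambda_ap(a)=\mathrm E\,\varphi(\mathbf A_i).\tag{5}$$

Fix a ranking of $Z$. Let $q_z(G_1,\dots,G_n)$ be 1 if $z$ is the first point of $G_1\times\dots\times G_n$, and 0 otherwise. With all arguments except $G_i$ fixed, $q_z$ is either zero or the indicator of $a(z^{(i)},U)$. Here $U$ consists of the $i$th coordinates of those points preceding $z$ whose other coordinates lie in the fixed sets.

So (5) applies to $q_z$, and to its averages over any of the other arguments. Applying it for $i=1,\dots,n$ in turn yields
$$\pi(z)^\beta\le\sum_{G_1,\dots,G_n}w_1(G_1)\cdots w_n(G_n)\,q_z(G_1,\dots,G_n).$$
Sum over $z$, and use $\sum_zq_z=1$.

**2. A p-box has a cover of total weight at most $R:=R_\beta(\mathcal S^{(i)})$.**

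Number the intervals so that both endpoints are non-decreasing. The indices $j$ with $z\in A_j$ form a block $J(z)=[s_z,t_z]$ of consecutive integers, and $s_z,t_z$ are non-decreasing in $z$.

A *piece* is a pair $(z,I)$, where $I\subseteq J(z)$ is a non-empty block. Its weight is $(\sum_{j\in I}p_j)^\beta$. Define
$$(z,I)<(z',I')\iff \max I<s_{z'}\ \text{ or }\ t_z<\min I'.$$
Either alternative implies $z<z'$ and $\max I<\min I'$. The relation is transitive. Indeed, if also $(z',I')<(z'',I'')$, the first alternative gives $\max I<s_{z''}$, and the second gives $t_z<\min I''$. If two pieces are incomparable, then $\max I\ge s_{z'}$ and $\min I\le t_{z'}$. Hence
$$z'\in A_j\ \text{ for some }j\in I.\tag{6}$$

We claim that every chain $(z_1,I_1)<\dots<(z_r,I_r)$ has total weight at most $R$. Take the largest $l$ such that $l=1$ or $\max I_{l-1}<s_{z_l}$. If $l<r$, maximality forces $t_{z_l}<\min I_{l+1}$. So $J(z_l)$ meets no block of the chain other than $I_l$. Rank $z_l$ first, delete its piece, and repeat with the remaining chain. Rank all other points last. In the resulting ranking, each $z_l$ is the first point of every $A_j$ with $j\in I_l$. This proves the claim.

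For each piece, let $h$ be the largest weight of a chain ending at it. Assign to the piece the segment $(h-\text{weight},\,h]\subseteq(0,R]$. Comparable pieces receive disjoint segments. For $u\in(0,R]$, let $G_u$ be the set of points $z$ of the pieces whose segments contain $u$. For non-empty $G$, let $w(G)$ be the Lebesgue measure of $\{u:G_u=G\}$. The total weight is at most $R$.

Now let $a=a(z,U)$ with $p(a)>0$. The set $I:=\{j:A_j\in a\}$ is a block. This is because points of $U$ to the left of $z$ remove an initial part of $J(z)$, and points to the right remove a final part. For $u$ in the segment of $(z,I)$, we have $z\in G_u$. By (6), every point of $G_u$ lies in some $A_j$ with $j\in I$, and so lies outside $U$. Thus $G_u\in a$, and $w(a)\ge p(a)^\beta$.

**3. If $\theta:=1-\beta\le\theta_0$, a union-closed structure has a cover of total weight $R_\beta(\mathcal S^{(i)})$.**

For $Y\subseteq Z^{(i)}$, let
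$$\Phi(Y):=\max_{\text{rankings}}\sum_{z\in Y}\Pr(\mathbf A_i\subseteq Y,\ z\text{ is the first point of }\mathbf A_i)^\beta .$$
Then $\Phi(Z^{(i)})=R_\beta(\mathcal S^{(i)})$. Ranking a given $z\in Y$ first shows that
$$\Phi(Y)\ge p\big(a(z,Z^{(i)}\setminus Y)\big)^\beta+\Phi(Y\setminus\{z\}).\tag{7}$$

By union-closedness, the maximal intervals of the structure contained in $Y$ are pairwise disjoint. So $\Phi(Y)$ is the sum of their values of $\Phi$. Define $w$ on the intervals of the structure recursively by $\sum_{A'\subseteq A}w(A')=\Phi(A)$, and put $w:=0$ on all other sets. Then $\sum_{G\subseteq Y}w(G)=\Phi(Y)$ for every $Y$. The total weight is therefore as claimed, and (7) gives $w(a)\ge p(a)^\beta$.

It remains to check that $w\ge0$. Each non-zero probability $t$ in the definition of $\Phi$ lies in $[p_0,1]$, so $t\le t^\beta\le p_0^{-\theta}t$. Hence
$$\Delta(Y):=\Phi(Y)-\Pr(\mathbf A_i\subseteq Y)\in[0,\,p_0^{-\theta}-1]\subseteq[0,\,p_0/2].$$
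Let $A$ be an interval of the structure, with mass $p(A)$, least element $u$ and greatest element $v$. It is the only interval inside $A$ that contains both $u$ and $v$. By inclusion–exclusion,
$$w(A)-p(A)=\Delta(A)-\Delta(A\setminus\{u\})-\Delta(A\setminus\{v\})+\Delta(A\setminus\{u,v\})\ge-p_0 .$$
Thus $w(A)\ge0$.

COROLLARY 6. Use the list of runs from the proof of Theorem 2, and let $\pi_{(l)}$ be the probability of its $l$th point. Write $R=R_\beta(\mathcal S)$, with $0<\beta<1$. Since $M\pi_{(M)}^\beta\le R$, we have
$$e_M\le\sum_{l>M}\pi_{(l)}\le\pi_{(M)}^{1-\beta}R\le R^{1/\beta}M^{-(1-\beta)/\beta}.$$
So $e_M\le\varepsilon$ as soon as
$$\log M\ge\frac{\log R_\beta(\mathcal S)+\beta\log(1/\varepsilon)}{1-\beta}.\tag{8}$$

Let $\theta=1-\beta$. Applying (H) to $-\log\pi_i(X_i)\in[0,c]$ gives
$$\log R_\beta(\mathcal S^{(i)})\le\theta V(\mathcal S^{(i)})+\theta^2c^2/8.$$
For $\theta\le\theta_0$, Theorems 1 and 5 then bound the right side of (8) by $V+n\theta c^2/8+\theta^{-1}\log(1/\varepsilon)$. Choose $\theta=\sqrt{8\log(1/\varepsilon)/(nc^2)}$, which is at most $\theta_0$ by assumption. This proves the first claim. The second follows from the first and Theorem 3.

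THEOREM 7. The inequality $\overline P_{\alpha,M}\le\overline P_\alpha$ always holds. If $\overline P\le1/n$, no runs are needed, so assume $\overline P>1/n$.

Let $r:=\lceil\sqrt{2n\log n}\rceil$; note that $2r\le\alpha$. For a set $T$, let $T^+$ consist of the points obtained from points of $T$ by replacing at most $r$ coordinates with elements of the corresponding $Z^{(i)}$. If a box differs in at most $r$ factors from a box meeting $T$, then it meets $T^+$. So, by (B),
$$\mathrm{Pl}(T)\ge1/n\ \Longrightarrow\ \mathrm{Pl}(T^+)\ge1-1/n .$$

Let $F$ be the part of $f^{-1}(B_0)$ that lies in the union of the boxes. Then $\mathrm{Pl}(F^+)\ge1-1/n$. Apply (3) to $F^+$ with $M=\lceil e^{Vn/(n-2)}\rceil$, for which $e_M\le1-2/n$. This gives a set $T\subseteq F^+$ of at most $M$ points with $\mathrm{Pl}(T)\ge1/n$.

Now run all the points of $T^+$. Each differs from a point of $F$ in at most $2r$ coordinates, so its output lies in $B_\alpha$. The resulting estimate is $\mathrm{Pl}(T^+)\ge1-1/n\ge\overline P-1/n$. Since $V\le n\log k$, the number of runs is at most $M(1+nk)^r\le\exp(V+C\rho_n)$.

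For the converse, take the model of Theorem 3. A run with output in $B_\alpha$ satisfies $g\ge t-4k\tau$, and can be moved to $Z$ as before. So (4) applies.

THEOREM 8. The upper bound follows from (8) and Theorem 5.

For the lower bound, consider the pairs $(H(Q),\mathrm{KL}(Q\|\pi_1))$. Here $\pi_1$ ranges over the vertices for $\mathcal S^{(1)}$, $Q$ ranges over the distributions on the support of $\pi_1$, and KL is relative entropy. Let $\mathcal K$ be the convex hull of these pairs, a compact set. The Gibbs variational formula gives
$$\log R_\beta(\mathcal S^{(1)})=\max_{(h,d)\in\mathcal K}\{(1-\beta)h-\beta d\}.$$
With $\lambda=\beta/(1-\beta)$, the claimed limit therefore equals
$$\inf_{\lambda>0}\ \max_{(h,d)\in\mathcal K}\{h+\lambda(\delta-d)\}=\sup\{h:(h,d)\in\mathcal K,\ d<\delta\}.$$
The equality is Lagrange duality, which applies because $\mathcal K$ contains a point with $d=0$.

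Fix $(h,d)\in\mathcal K$ with $d<\delta$. Write it as a finite convex combination, with positive coefficients $\kappa_s$, of pairs coming from rankings $\prec_s$ and distributions $Q_s$. Split the inputs into groups of sizes $\kappa_sn+O(1)$, and use $\prec_s$ on group $s$ to build a threshold model. For each group, fix an empirical distribution within $O(1/n)$ of $Q_s$, supported in the support of $Q_s$. Let $W\subseteq Z$ be the set of points having these empirical distributions.

Both $g$ and $\pi$ are constant on $W$. The standard estimates for type classes [4] give $|W|=e^{hn+o(n)}$ and $\pi(W)=e^{-dn+o(n)}$. Apply (2) with $\ell$ equal to the value of $g$ on $W$. For large $n$, any choice of fewer than $|W|/2$ runs has error at least $\pi(W)/2>e^{-\delta n}$.

THEOREM 9. By Győri's theorem, there are $\gamma_i$ subsets of $Z^{(i)}$ such that each interval of $\mathcal S^{(i)}$ is a union of some of them. So every box, restricted to $Z$, is a union of some of the $\Gamma$ products of these subsets. In each product that meets $F$, run one point of $F$. Then every box that meets $F$ contains a run in $F$, and the error is zero.

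For the lower bound, fix an input and a longest sequence $A_1,\dots,A_{\gamma_i}$ as in the definition of $\gamma_i$. Choose representatives $z_l\in A_l\setminus(A_1\cup\dots\cup A_{l-1})$. Rank them in the order $z_{\gamma_i},\dots,z_1$, ahead of all other points. Then $z_l$ is the first point of $A_l$, so $\pi_i(z_l)>0$. The values $g_i(z_l)$ are consecutive integers.

Choose one of the $\Gamma$ products of these points uniformly at random. The variance of $g$ is at most $nk^2/12$. By Chebyshev's inequality, at least $3/4$ of the points take one of at most $2k\sqrt{n/3}+1\le\frac32k\sqrt n$ integer values. So at least $\Gamma/(2k\sqrt n)$ of them share a value $\ell$. By (2), zero error requires running all of these.

PROPOSITION 10. We show by induction that $D(u,v)$ is the largest value of $\sum_z\eta(\pi_i(z))$ when only the intervals inside $\{z_u,\dots,z_v\}$ are retained, with their original masses. If $z_s$ is ranked first among these points, it receives mass $p(u,s,v)$. Every remaining interval lies entirely to its left or entirely to its right, and the two sides can be ranked independently. This gives the recursion. With two-dimensional cumulative sums, each $p(u,s,v)$ takes constant time, so the total cost is $O(q^3)$.

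The claims for $V$ and $R_\beta$ are now the definitions. For the third choice of $\eta$, the value $D(1,q)$ is the largest support size of a vertex. This is at least $\gamma_i$ by the proof of Theorem 9. Conversely, for each point of a support choose an interval in which it comes first, and list these intervals in reverse ranking order. None is covered by its predecessors, so the support has at most $\gamma_i$ points.
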